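\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Osc}{\mathcal{O}}
\newcommand{\hPNN}[1]{\mathrm{hPNN}[#1]}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Kruskal Theorem for Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kruskal's theorem certifies that a \emph{given} shallow polynomial network has a unique representation. For deep networks of general shape, the known results either concern generic weights or require activation degrees quadratic in the width. We prove a Kruskal theorem for every depth. The role of the Kruskal rank is played by the \emph{Kruskal height} $\kappa$ of a layer, the largest number such that any $\kappa$ of its pre-activations form a regular sequence. A network with no zero column in its weight matrices is unique if every hidden layer, of width $d$ and activation degree $r$, satisfies $\kappa\ge2$ and $r\ge100(d/\kappa)^2$. Thus a constant degree suffices when $\kappa$ is proportional to $d$, whatever the width, the depth and the number of outputs. The result extends to biases and to arbitrary polynomial activations, and it implies that wide networks with random $\pm1$ weights are unique with high probability. It rests on a higher-dimensional Fermat theorem for polynomials: if the $r$-th powers of $N$ forms of height $h\ge2$ have a minimal vanishing sum, then $r\le26(N/h)^2$. This bound is optimal up to the constant, for every $h$.
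\end{abstract}

\section{Introduction}

A polynomial neural network (PNN) alternates linear maps with coordinatewise powers. Its hidden neurons have a meaning of their own only if the input--output map determines them up to permutation and scaling. For a network with one hidden layer, this is the uniqueness of a tensor decomposition \cite{KTB}. The standard tool is then Kruskal's theorem \cite{Kruskal,SB}: a layer of width $d$, whose incoming weights have Kruskal rank $\kappa$, is unique once the activation degree is about $2d/\kappa$. The value of this theorem is that it applies to the network at hand. A statement about generic weights says nothing about weights that are quantized, tied or produced by training.

Usevich, Borsoi, D\'erand and Clausel \cite{UBDC} showed that generic finite identifiability passes from two-layer blocks to deep networks. They first aimed at a stronger statement, namely that a specific deep network is unique whenever all its two-layer blocks are. That statement is false \cite[Appendix~E]{UBDC}. The difficulty is that a deep layer computes a sum of powers of \emph{nonlinear} forms, and a competing network may use entirely different forms. The usual tool for such sums is the theorem of Newman and Slater \cite{NS}, which needs a degree quadratic in the width and gains nothing from a large input dimension. This leaves open whether a specific deep network can be certified as unique at a degree that does not grow with its width.

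\subsection{Our contribution}

We show that it can. In Kruskal's condition we replace linear independence by the codimension of the common zero set of the neurons. We prove that the \emph{square} of Kruskal's bound, times an absolute constant, guarantees uniqueness at every depth (Theorem~\ref{thm:main} and Corollary~\ref{cor:kruskal}). Layers may expand and contract, the output may be scalar, and nothing is assumed about the weights of the competing network. For layers whose Kruskal height is proportional to their width, the required degree drops from quadratic to constant.

The hypothesis is weak. It fails only on a set of large codimension, and it holds with exponentially high probability for random $\pm1$ weights (Theorem~\ref{thm:rare}). The same method shows that the parametrization has a Jacobian of maximal rank at the given weights. It also identifies the hidden representations of networks with biases and unknown polynomial activations (Theorem~\ref{thm:bias}).

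All of this follows from a sharp bound for vanishing sums of powers (Theorem~\ref{thm:sums}). Its proof replaces the Wronskian by an argument that combines osculating spaces, Kneser's addition theorem and B\'ezout's inequality.

\subsection{Related works}

\textbf{Polynomial NNs:} The algebraic study of PNNs goes back to \cite{KTB}. Finkel, Rodriguez, Wu and Yahl \cite{FRWY} used the Newman--Slater theorem to obtain a quadratic activation threshold. Kohn, Marchetti, Shabir, Shahverdi and Wang \cite[Appendix~A]{KMSSW} strengthened their result, again for degrees quadratic in the width. For generic weights, degrees linear in the width give finite identifiability \cite{UBDC}, and also global identifiability when there are at least two outputs \cite{MM}. Generic polynomial activations of large degree are treated in \cite{KMMM,CH}. Recovery from queries is studied in \cite{TCDF} for input-convex networks with decreasing widths.

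\textbf{Uniqueness of tensor decompositions:} Lovitz and Petrov \cite{LP} derived a generalization of Kruskal's theorem from a bound on minimal linear relations among rank-one tensors. We follow their passage from relations to uniqueness, and their use of a condition on all subsets of terms. Sums of powers of forms of low degree can be recovered algorithmically under non-degeneracy conditions on spaces of partial derivatives \cite{GKS}. In a deep network the degree of the forms is exponential in the depth, and our bound does not depend on it.

\textbf{Fermat equations for polynomials:} The $r$-th powers of $N$ pairwise non-proportional polynomials are linearly independent when $r>N(N-2)$, and an identity of Molluzzo shows that the quadratic order is correct \cite{NS,FRWY}. For maps of rank $p$ into a Fermat hypersurface, generalized Wronskians give degeneracy when $r>N(N-1-p)$ \cite{Etesse}. This threshold is always at least linear in $N$. We are not aware of an earlier bound in terms of the ratio of $N$ to the height.

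\section{Setup and background}

\subsection{Polynomial neural networks}

Fix widths $d_0,\dots,d_L$ with $L\ge2$ and $d_0,\dots,d_{L-1}\ge2$, and activation degrees $r_1,\dots,r_{L-1}$. Write $\rho_r$ for the coordinatewise $r$-th power. A \emph{form} is a homogeneous polynomial.

\begin{definition}[hPNN]
Let $\w=(W_1,\dots,W_L)$ with $W_\ell\in\CC^{d_\ell\times d_{\ell-1}}$. The \textbf{pre-activations} of $\w$ are
\[
\q^{(1)}(x)=W_1x,\qquad \q^{(\ell+1)}(x)=W_{\ell+1}\,\rho_{r_\ell}\big(\q^{(\ell)}(x)\big).
\]
The \textbf{homogeneous PNN} with weights $\w$ is $\hPNN{\w}=\q^{(L)}$.
\end{definition}

The entries of $\q^{(\ell)}$ are forms of degree $R_\ell=r_1\cdots r_{\ell-1}$. We work over $\CC$. Our uniqueness statements imply their real versions, because two proportional real forms have a real ratio.

\subsection{Equivalent representations and uniqueness}

Let $P$ be a permutation matrix and $D$ an invertible diagonal matrix. Replacing $(W_\ell,W_{\ell+1})$ by $(PDW_\ell,\,W_{\ell+1}D^{-r_\ell}P^{\mathsf T})$ changes $\q^{(\ell)}$ into $PD\q^{(\ell)}$ and leaves the other pre-activations unchanged. We write $\w'\sim\w$ if $\w'$ is obtained from $\w$ by such transformations.

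\begin{definition}
The network $\hPNN{\w}$ is \textbf{unique} if every $\w'$ of the same architecture with $\hPNN{\w'}=\hPNN{\w}$ satisfies $\w'\sim\w$. The weights $\w$ are \textbf{irreducible} if, for $1\le\ell<L$, the rows of $W_\ell$ are nonzero and pairwise non-proportional and $W_{\ell+1}$ has no zero column.
\end{definition}

Irreducibility is necessary for uniqueness \cite[Section~4.1]{UBDC}.

\subsection{Height and Kruskal height}

Let $\q=(q_1,\dots,q_d)$, with $d\ge2$, be forms of the same positive degree. For $S\subseteq\{1,\dots,d\}$, the \emph{height} $\hgt(\q_S)$ is the codimension of the complex zero set $\{x: q_j(x)=0\text{ for all } j\in S\}$. Adding one form raises the height by at most one. Hence $\hgt(\q_S)\le|S|$, with equality exactly for regular sequences. Raising the forms to a power does not change the height.

\begin{definition}
The \textbf{Kruskal height} $\kappa(\q)$ is the largest $\kappa\le d$ such that any $\kappa$ of the forms have height $\kappa$. The \textbf{overcompleteness} of $\q$ is
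\[
\Delta(\q)=\max_{S}\frac{|S|}{\max\{2,\hgt(\q_S)\}}.
\]
For a network we put $\kappa_\ell=\kappa(\q^{(\ell)})$ and $\Delta_\ell=\Delta(\q^{(\ell)})$.
\end{definition}

For linear forms, height is rank and Kruskal height is Kruskal rank. The condition $\kappa\ge2$ says that the forms are pairwise coprime. We always have $1\le\Delta\le d/2$. Since $\hgt(\q_S)\ge\min\{|S|,\kappa\}$, we also have $\Delta\le d/\kappa$.

\begin{example}
Let $\q^{(1)}=(x_1,x_2,x_1+x_2)$, so that $\kappa_1=2$ and $\Delta_1=3/2$. Let $W_2$ have rows $(1,-1,1)$ and $(1,-1,-1)$. The common zeros of $\q^{(2)}$ are given by $x_1+x_2=0$ and $x_1^{r_1}=x_2^{r_1}$. Thus $\kappa_2=2$ for odd $r_1$, and $\kappa_2=1$ for even $r_1$. The height records how a layer interacts with the earlier ones, which the ranks of the weight matrices do not.
\end{example}

For generic weights $\kappa_\ell=\min\{d_0,\dots,d_\ell\}$ (see Appendix~\ref{app:height}). This is the reduced width that appears in the localization theorem of \cite{UBDC}.

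\section{Main results}

\subsection{Main results on the uniqueness of deep hPNNs}

\begin{theorem}[Deep uniqueness theorem]\label{thm:main}
Suppose that the weights $\w$ satisfy
\begin{equation}\label{eq:main}
r_\ell\ge100\,\Delta_\ell^2\qquad(\ell=1,\dots,L-1).
\end{equation}
Then $\hPNN{\w}$ is unique if and only if $\w$ is irreducible.
\end{theorem}

If $\kappa_\ell\ge2$, the rows of $W_\ell$ are nonzero and pairwise non-proportional. This gives the following form of the theorem.

\begin{corollary}[Kruskal's theorem for deep networks]\label{cor:kruskal}
Suppose that $W_2,\dots,W_L$ have no zero column, and that
\[
\kappa_\ell\ge2,\qquad r_\ell\ge100\Big(\frac{d_\ell}{\kappa_\ell}\Big)^2\qquad(\ell=1,\dots,L-1).
\]
Then $\hPNN{\w}$ is unique.
\end{corollary}

\begin{remark}
Every network satisfies \eqref{eq:main} when $r_\ell\ge25d_\ell^2$. So Theorem~\ref{thm:main} contains the known quadratic threshold, up to the constant. A degree linear in $d_\ell$ suffices when $\kappa_\ell\ge\sqrt{d_\ell}$, and a constant degree suffices when $\kappa_\ell$ is proportional to $d_\ell$.
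\end{remark}

Uniqueness also holds to first order.

\begin{proposition}\label{prop:jacobian}
Let $\w$ be irreducible, satisfy \eqref{eq:main}, and have $\kappa_\ell\ge2$ in all hidden layers. Then the Jacobian of the map $\hPNN{\cdot}$ at $\w$ has the maximal rank $\sum_{\ell=1}^Ld_\ell d_{\ell-1}-\sum_{\ell=1}^{L-1}d_\ell$.
\end{proposition}

\subsection{Implications for specific architectures}

For some architectures the hypothesis can be checked on one or two matrices at a time.

\begin{corollary}\label{cor:arch}
Suppose that $W_2,\dots,W_L$ have no zero column. Then $\hPNN{\w}$ is unique in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{Pyramidal networks.} The matrices $W_1,\dots,W_{L-1}$ have full row rank, and all $r_\ell\ge100$.
\item[(ii)] \emph{Stacks of expanding blocks.} The widths are $(m,n_1,m,n_2,\dots,m,n_B,d_L)$ with $n_i\ge m$, and all $r_\ell\ge100(d_\ell/m)^2$. Any $m$ rows of each $W_{2i-1}$ are linearly independent. For $i<B$, the map $z\mapsto W_{2i}\rho_{r_{2i-1}}(W_{2i-1}z)$ from $\CC^m$ to $\CC^m$ vanishes only at $0$.
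\end{enumerate}
\end{corollary}

For an arbitrary architecture, condition \eqref{eq:main} fails very rarely.

\begin{theorem}[Exceptional weights are rare]\label{thm:rare}
Let $m$ and $d_{\max}$ be the smallest and the largest of $d_0,\dots,d_{L-1}$. Suppose that $r_\ell\ge6400(d_\ell/m)^2$ for all hidden layers.
\begin{enumerate}
\item[(i)] The irreducible weights that are not unique lie in an algebraic set of codimension at least
\[
\frac m8\,\min\Big\{m,\ \tfrac12\min_\ell\sqrt{r_\ell}\Big\}.
\]
\item[(ii)] Let all weights be independent and uniform on $\{-1,1\}$. If $m\ge32L\log_2(d_{\max}R_L)$, then $\hPNN{\w}$ is unique with probability at least $1-3L\,2^{-m/2}$.
\end{enumerate}
\end{theorem}

Generic identifiability gives only codimension one in (i), and gives no information in (ii). In (ii) the competing network may have arbitrary complex weights.

\subsection{PNNs with biases and general polynomial activations}

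Now let
\[
\p^{(1)}(x)=W_1x+b_1,\qquad \p^{(\ell+1)}(x)=W_{\ell+1}\,\sigma^{(\ell)}\big(\p^{(\ell)}(x)\big)+b_{\ell+1},
\]
where $\sigma^{(\ell)}$ applies to each neuron its own polynomial of degree $r_\ell$. By shifting the biases and rescaling the outgoing weights, we can make every activation monic with no term of degree $r_\ell-1$. We call such a network \emph{normalized}. A PNN with biases and monomial activations is already normalized. The numbers $\kappa_\ell$ and $\Delta_\ell$ still refer to the hPNN with weights $\w$.

\begin{theorem}\label{thm:bias}
Consider a normalized network whose weights satisfy the hypotheses of Proposition~\ref{prop:jacobian}. Suppose that a second normalized network with the same widths and degrees, and with any weights, biases and activations, computes the same function. Then, after its hidden neurons are permuted and rescaled, the second network has the same weight matrices and the same pre-activations as the first. If both networks have monomial activations, their biases coincide as well.
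\end{theorem}

\section{Proofs and main tools}

\subsection{Vanishing sums of powers}

A vanishing sum of nonzero terms is \emph{minimal} if no proper nonempty subsum vanishes. Every vanishing sum of nonzero terms can be partitioned into minimal ones.

\begin{theorem}[Vanishing sums of powers]\label{thm:sums}
Let $q_1,\dots,q_N$ be forms of degree $R\ge1$ whose common zero set has codimension $h\ge2$. Let $a_1,\dots,a_N$ be forms of a common degree at most $sR$, where $s\ge0$. If
\[
a_1q_1^r+\dots+a_Nq_N^r=0
\]
is a minimal vanishing sum, then
\[
r\le22\Big(\frac Nh\Big)^2+(4+7s)\frac Nh .
\]
In particular, $r\le26(N/h)^2$ when the $a_j$ are constants.
\end{theorem}

The proof is in Appendix~\ref{app:sums}. Its idea is as follows. Differentiating the relation up to $t$ times gives linear equations for the vector $g=(q_j^{r-t})_j$, with coefficients of low degree. The Wronskian argument continues until it has $N-1$ independent equations, which may require $t\approx N$. We stop at an order $t=O(N/h)$ at which the number of equations grows slowly. Slow growth produces a subvariety of small codimension on which many more relations hold, and Kneser's theorem shows that they supply almost all of the missing equations. B\'ezout's inequality in dimension about $h/2$ then bounds the degree of $g$, and saves a second factor of $h$.

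\subsection{Uniqueness of a single layer}

\begin{proposition}\label{prop:layer}
Let $\q=(q_1,\dots,q_d)$, with $d\ge2$, be nonzero and pairwise non-proportional forms of degree $R$. Let $r\ge100\Delta(\q)^2$.
\begin{enumerate}
\item[(i)] The forms $q_1^r,\dots,q_d^r$ are linearly independent.
\item[(ii)] Suppose that $\sum_{j=1}^du_jq_j^r=\sum_{j=1}^du'_j(q'_j)^r$, where the $u_j$ are nonzero vectors, the $u'_j$ are any vectors, and the $q'_j$ are any forms of degree $R$. Then, after reordering, $q'_j=\lambda_jq_j$ and $u'_j=\lambda_j^{-r}u_j$ for nonzero scalars $\lambda_j$.
\item[(iii)] Suppose that $\kappa(\q)\ge2$. If $\sum_ja_jq_j^{r-1}=0$ for forms $a_j$ of a common degree at most $R$, then all $a_j=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(\q)$. We first prove the following claim.
\begin{quote}
There is no minimal vanishing sum of constant multiples of the $r$-th powers of $N$ pairwise non-proportional forms of degree $R$ in which at least half of the forms are among the $q_j$.
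\end{quote}
Suppose there is one. Let $S$ index the $q_j$ that occur, so that $2\le N\le2|S|$. Divide the $N$ forms by their greatest common divisor. They keep a positive degree, since they are not proportional. Their common zero set can only shrink, and it no longer contains a hypersurface. So its codimension $h$ is at least $\max\{2,\hgt(\q_S)\}$, and $N/h\le2\Delta$. Theorem~\ref{thm:sums} gives $r\le88\Delta^2+8\Delta<100\Delta^2$, a contradiction. This proves the claim, and (i) follows.

For (ii), move all terms to one side, collect proportional forms and discard zero terms. We obtain
\[
\sum_{j\in J}c_jq_j^r+\sum_{i\in I}c'_i(q'_i)^r=0,
\]
with nonzero vector coefficients and pairwise non-proportional forms. If $j\notin J$, then some $q'_i$ is a nonzero multiple of $q_j$, because $u_j\ne0$. Hence $|I|\le|J|$.

Suppose that $J\neq\emptyset$. Apply a linear functional that vanishes on none of the coefficients, and partition the resulting sum into minimal ones. One of them has at least as many terms from $J$ as from $I$, contrary to the claim. So $J=\emptyset$. Each of the $d$ forms $q_j$ is then matched with exactly one of the $d$ forms $q'_i$, and matched terms are equal.

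For (iii), a nontrivial relation contains a minimal vanishing sum, indexed by a set $S$ with $|S|\ge2$. Then $\hgt(\q_S)\ge2$ and $|S|/\hgt(\q_S)\le\Delta$. Theorem~\ref{thm:sums} with $s=1$ gives $r-1\le33\Delta^2$, a contradiction.
\end{proof}

The square in these statements cannot be avoided, however large the height is.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $k,h\ge2$ and $r=k^2$. There is a minimal vanishing sum of $r$-th powers of $N\le2kh$ forms of height $h$, so that $r\ge\frac14(N/h)^2$. If $h\ge3$, there is also a tuple $\q$ of pairwise non-proportional forms, of height $h$ and with $\Delta(\q)\le k$, for which the conclusion of Proposition~\ref{prop:layer}(ii) fails.
\end{proposition}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only sufficiency needs proof, so let $\w$ be irreducible.

We first move from the input to the output. The input coordinates are linearly independent. If the inputs of layer $\ell$ are linearly independent, then the entries of $\q^{(\ell)}$ are nonzero and pairwise non-proportional, because the rows of $W_\ell$ are. By Proposition~\ref{prop:layer}(i), the inputs of layer $\ell+1$ are then linearly independent. So Proposition~\ref{prop:layer} applies to every hidden layer of $\w$.

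Now let $\hPNN{\w'}=\hPNN{\w}$, and move from the output to the input. Suppose that $\q'^{(\ell+1)}=\q^{(\ell+1)}$, as is the case for $\ell=L-1$. This means that
\[
W'_{\ell+1}\rho_{r_\ell}(\q'^{(\ell)})=W_{\ell+1}\rho_{r_\ell}(\q^{(\ell)}).
\]
The columns of $W_{\ell+1}$ are nonzero. By Proposition~\ref{prop:layer}(ii), we can permute and rescale layer $\ell$ of $\w'$ so that $W'_{\ell+1}=W_{\ell+1}$ and $\q'^{(\ell)}=\q^{(\ell)}$. This does not affect the later matrices. At the last step, $\q'^{(1)}=\q^{(1)}$ gives $W'_1=W_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jacobian}]
Let $\dot\w$ lie in the kernel of the Jacobian, and denote derivatives along $\dot\w$ by a dot. Suppose that $\dot\q^{(\ell+1)}=0$, as is the case for $\ell=L-1$. Write $u_j$ for the columns of $W_{\ell+1}$, $q_j$ for the entries of $\q^{(\ell)}$, and $r=r_\ell$. Then
\[
\sum_j(\dot u_jq_j+ru_j\dot q_j)\,q_j^{r-1}=0 .
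\]
By Proposition~\ref{prop:layer}(iii), applied to each coordinate, every bracket vanishes. Since $u_j\ne0$, there are scalars $\lambda_j$ with $\dot q_j=\lambda_jq_j$ and $\dot u_j=-r\lambda_ju_j$. After subtracting an infinitesimal rescaling of layer $\ell$, we have $\dot W_{\ell+1}=0$ and $\dot\q^{(\ell)}=0$. Descending to $\ell=1$ shows that the kernel is spanned by the $\sum_{\ell=1}^{L-1}d_\ell$ infinitesimal rescalings. These are independent, because the rows of $W_1,\dots,W_{L-1}$ are nonzero.
\end{proof}

\section{Discussion}

Kruskal's theorem extends from one hidden layer to any depth after two changes: rank becomes height, and the degree bound is squared. Height cannot be replaced by transcendence degree in Theorem~\ref{thm:sums}, because Fermat hypersurfaces of any fixed degree are unirational in large dimension \cite{HMP}.

The results have three limitations. First, the constants are large. They do not reach quadratic or cubic activations, and for generic weights the degrees in \cite{UBDC} are smaller. Second, heights are harder to compute than ranks. Third, Proposition~\ref{prop:sharp} shows that the square is necessary for a layer with arbitrary polynomial inputs, but the competitor in that example needs a wide earlier layer. We do not know whether the square is necessary when all layers satisfy Kruskal's bound. In particular, it remains open whether every irreducible network is unique once all degrees exceed a constant multiple of the largest width.

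\begin{thebibliography}{99}

\bibitem{CH} X.~Chang and Y.~Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.

\bibitem{DDI} P.~De Poi, R.~Di Gennaro and G.~Ilardi. On varieties with higher osculating defect. \emph{Rev. Mat. Iberoam.} 29, 2013.

\bibitem{Etesse} A.~Etesse. Geometric generalized Wronskians: applications in intermediate hyperbolicity and foliation theory. \emph{Int. Math. Res. Not.}, 2023.

\bibitem{FRWY} B.~Finkel, J.~I.~Rodriguez, C.~Wu and T.~Yahl. Activation degree thresholds and expressiveness of polynomial neural networks. \emph{Algebraic Statistics} 16:113--130, 2025.

\bibitem{Fulton} W.~Fulton. \emph{Intersection Theory}. Second edition, Springer, 1998.

\bibitem{GKS} A.~Garg, N.~Kayal and C.~Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{FOCS}, 2020.

\bibitem{HMP} J.~Harris, B.~Mazur and R.~Pandharipande. Hypersurfaces of low degree. \emph{Duke Math. J.} 95:125--160, 1998.

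\bibitem{KTB} J.~Kileel, M.~Trager and J.~Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.

\bibitem{KMMM} K.~Kohn, G.~L.~Marchetti, A.~Massarenti and M.~Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

\bibitem{KMSSW} K.~Kohn, G.~L.~Marchetti, F.~Shabir, V.~Shahverdi and W.~Wang. Singular learning and Occam's razor in deep monomial networks. arXiv:2606.28464, 2026.

\bibitem{Kruskal} J.~B.~Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18:95--138, 1977.

\bibitem{LP} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma} 11, 2023.

\bibitem{MM} A.~Massarenti and M.~Mella. The Alexander--Hirschowitz theorem for neurovarieties. arXiv:2511.19703, 2025.

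\bibitem{MZ} D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem{NS} D.~J.~Newman and M.~Slater. Waring's problem for the ring of polynomials. \emph{J. Number Theory} 11:477--487, 1979.

\bibitem{SB} N.~D.~Sidiropoulos and R.~Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{J. Chemometrics} 14:229--239, 2000.

\bibitem{TCDF} J.~Tang, Q.~Chen, S.~Ding and C.~Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.

\bibitem{UBDC} K.~Usevich, R.~Borsoi, C.~D\'erand and M.~Clausel. Identifiability of deep polynomial neural networks. \emph{NeurIPS}, 2025. arXiv:2506.17093.

\end{thebibliography}

\appendix

\section*{A roadmap to the appendices}

\begin{itemize}
\item Appendix~\ref{app:sums} proves Theorem~\ref{thm:sums} and Proposition~\ref{prop:sharp}.
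\item Appendix~\ref{app:height} estimates the heights of hidden layers, and proves Corollary~\ref{cor:arch} and Theorem~\ref{thm:rare}.
\item Appendix~\ref{app:bias} proves Theorem~\ref{thm:bias}.
\end{itemize}

\section{Proof of the theorem on vanishing sums}\label{app:sums}

We write $v*v'$ for the coordinatewise product in $\CC^N$, and $\one$ for the all-ones vector. A \emph{unit} is a vector with no zero coordinate. For subspaces $A$ and $C$, the product $A*C$ is the span of all $a*c$ with $a\in A$ and $c\in C$. Orthogonality refers to the bilinear form $\sum_jv_jv'_j$.

\subsection{Slowly growing osculating spaces}

Let $y:\CC^h\to\CC^N$ be given by forms of one degree. Its osculating spaces are
\[
\Osc_t(x)=\operatorname{span}\{\partial^\alpha y(x):|\alpha|\le t\}.
\]
Let $n_t$ be the maximal dimension of $\Osc_t(x)$, which is attained for generic $x$. The next lemma is a form of a classical observation on varieties with small osculating spaces, which goes back to Bompiani (see \cite{DDI}).

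\begin{lemma}\label{lem:osc}
Let $\Omega\subseteq\CC^h$ be a nonempty Zariski open set, and let $t\ge0$. There are a point $x_0\in\Omega$ and a subspace $T$ with $\Osc_t(x_0)\subseteq T\subseteq\Osc_{t+1}(x_0)$ such that
\[
u:=\dim T-\dim\Osc_t(x_0)\le n_{t+1}-n_t,
\]
and such that the algebraic cone $Z=\{x:\Osc_t(x)\subseteq T\}$ has dimension at least $h-u$ at $x_0$.
\end{lemma}

\begin{proof}
Shrink $\Omega$ so that $\dim\Osc_t(x)=n_t$ on $\Omega$. Let $M$ be the number of multi-indices with $|\alpha|\le t$, and define
\[
\Phi:\Omega\times\CC^M\to\CC^N,\qquad\Phi(x,\lambda)=\sum_{|\alpha|\le t}\lambda_\alpha\,\partial^\alpha y(x).
\]
The image of $d\Phi$ at $(x,\lambda)$ contains $\Osc_t(x)$ and is contained in $\Osc_{t+1}(x)$. Choose a point $(x_0,\lambda_0)$ at which $d\Phi$ has maximal rank, and let $T$ be the image of $d\Phi$ there. Then $\dim T=n_t+u\le n_{t+1}$.

By the constant rank theorem, $\Phi$ maps a neighborhood of $(x_0,\lambda_0)$ submersively onto a complex manifold. Its tangent space at $\Phi(x_0,\lambda_0)$ is $T$. The local fiber $F$ through $(x_0,\lambda_0)$ has dimension $h+M-n_t-u$, and the image of $d\Phi$ equals $T$ at every point of $F$. Hence the projection $(x,\lambda)\mapsto x$ sends $F$ into $Z$.

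For fixed $x\in\Omega$, the map $\Phi(x,\cdot)$ is linear of rank $n_t$. So the fibers of $F\to Z$ have dimension at most $M-n_t$, and $\dim_{x_0}Z\ge h-u$.
\end{proof}

\subsection{Kneser's inequality}

The following is a case of Kneser's theorem for linear codes, due to Mirandola and Z\'emor \cite{MZ}. We include the standard proof by Dyson's transform.

\begin{lemma}\label{lem:kneser}
Let $N\ge2$, and let $A,C\subseteq\CC^N$ be orthogonal subspaces with $\one\in C$. Suppose that $A$ contains a vector $a$ such that no proper nonempty subset of its coordinates has sum zero. Then
\[
\dim(A*C)\ge\dim A+\dim C-1 .
\]
\end{lemma}

\begin{proof}
The vector $a$ is a unit. Replace $A$ by $a^{-1}*A$, which changes no dimension. Now every $v\in A*C$ satisfies $\sum_ja_jv_j=0$. Therefore:
\begin{quote}
$(\dagger)$ $\one\in A\cap C$, and $A*C$ contains no indicator vector of a proper nonempty subset.
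\end{quote}
We prove the inequality for all pairs of subspaces satisfying $(\dagger)$, by induction on $\dim C$. It is clear when $\dim C=1$, so let $\dim C\ge2$. For a unit $v\in A$, put
\[
A_v=A+v*C,\qquad C_v=C\cap(v^{-1}*A).
\]
Then $\one\in A_v\cap C_v$, $A_v*C_v\subseteq A*C$, and $\dim A_v+\dim C_v=\dim A+\dim C$. If $C_v\ne C$ for some $v$, the induction hypothesis for $(A_v,C_v)$ finishes the proof.

Otherwise $v*C\subseteq A$ for every unit $v\in A$. The units of $A$ span $A$, so $A*C=A$. Hence $A$ contains every polynomial in a non-constant vector $c\in C$. One of these is the indicator of a level set of $c$, contrary to $(\dagger)$.
\end{proof}

\subsection{A degree bound}

For a curve, the next lemma amounts to Cramer's rule. In higher dimension it is a bihomogeneous B\'ezout inequality. We use basic intersection theory as in \cite[Chapter~2]{Fulton}.

\begin{lemma}\label{lem:bezout}
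Let $X\subseteq\PP^{h-1}$ be an irreducible variety of dimension $k$, with $1\le k\le N-1$. Let $g$ be a vector of $N$ forms of degree $E\ge1$ with no common zero on $X$. Let $B$ be an $(N-1)\times N$ matrix whose $i$-th row consists of forms of degree $b_i$, where $0\le b_i\le b$. Suppose that $Bg=0$ on $X$, and that $B$ has rank $N-1$ at some point of $X$. Then
\[
E^k\le\binom{N-1}{k}b^k,\qquad\text{and hence}\qquad E\le\frac{\mathrm{e}N}{k}\,b .
\]
\end{lemma}

\begin{proof}
Let $\eta$ and $\xi$ be the two hyperplane classes on $V_0=X\times\PP^{N-1}$. Let $X^\circ\subseteq X$ be the dense open set on which $B$ has rank $N-1$. The first $i$ equations of the system $B(x)z=0$ define a projective bundle over $X^\circ$. Let $V_i\subseteq V_0$ be its closure.

Each $V_i$ is irreducible, and it is a component of the divisor that the $i$-th equation cuts on $V_{i-1}$. So the class $(b_i\eta+\xi)\cdot[V_{i-1}]-[V_i]$ is effective. The last variety $V_{N-1}$ is the graph of the morphism $g:X\to\PP^{N-1}$, and on it $\xi=E\eta$. Monomials in $\eta$ and $\xi$ have nonnegative degree on effective cycles. Therefore
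\[
E^k\deg X=\xi^k\cdot[V_{N-1}]\le\xi^k\prod_{i=1}^{N-1}(b_i\eta+\xi)\cdot[V_0]\le\binom{N-1}{k}b^k\deg X .
\]
The second inequality of the lemma follows from $\binom{N-1}{k}\le(\mathrm{e}N/k)^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sums}}

Note that $N\ge h\ge2$. Restrict all forms to a general linear subspace of dimension $h$. The proper subsums remain nonzero, and the $q_j$ now have no common zero in $\PP^{h-1}$. Put
\[
y=(a_1q_1^r,\dots,a_Nq_N^r):\CC^h\to\CC^N .
\]
All osculating spaces of $y$ lie in the hyperplane $\one^\perp$. So $1=n_0\le n_1\le\dots\le N-1$.

\paragraph{Step 1: choice of the order.} Let $p=\lceil h/4\rceil$ and $k=h+1-2p$. Then
\begin{equation}\label{eq:pk}
\frac{2h}{5}\le k\le h-1,\qquad pk\ge\frac{h^2}{8}.
\end{equation}
Indeed, $k=h-1$ for $h\le4$, and $k\ge(h-1)/2\ge 2h/5$ for $h\ge5$. The concave function $p\mapsto p(h+1-2p)$ is at least $h^2/8$ at both ends of the interval $[h/4,(h+3)/4]$.

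Let $t\ge0$ be the least integer with $n_{t+1}-n_t\le p-1$. Then $1+tp\le n_t\le N-1$, so
\begin{equation}\label{eq:t}
t\le N/p\le4N/h .
\end{equation}
If $r\le t$, the theorem holds. Assume from now on that $r>t$, and put
\[
g=(q_1^{r-t},\dots,q_N^{r-t}).
\]
For $|\alpha|\le t$, the Leibniz rule gives $\partial^\alpha y=f_\alpha*g$, where $f_\alpha$ is a vector of forms of a common degree at most $(s+t)R$.

\paragraph{Step 2: equations of low degree on a subvariety.} Let $\Omega$ be the set on which no proper nonempty subsum of the coordinates of $y$ vanishes. Lemma~\ref{lem:osc} provides $x_0$, $T$, $Z$ and $u\le p-1$. Put $A=\Osc_t(x_0)$ and $C=T^\perp$. For $c\in C$ and $|\alpha|\le t$, the vector $\partial^\alpha y(x)$ is orthogonal to $c$ at every $x\in Z$. In other words,
\begin{equation}\label{eq:rows}
\big(c*f_\alpha(x)\big)^{\mathsf T}g(x)=0\qquad\text{for all }x\in Z .
\end{equation}

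\paragraph{Step 3: these equations have almost full rank.} The spaces $A$ and $C$ are orthogonal, and $\dim A+\dim C=N-u$. We have $\one\in C$, because $T\subseteq\Osc_{t+1}(x_0)\subseteq\one^\perp$. Lemma~\ref{lem:kneser}, with $a=y(x_0)$, gives
\[
\dim(A*C)\ge N-1-u .
\]
The vector $g(x_0)$ is a unit, and the vectors $c*f_\alpha(x_0)$ span $g(x_0)^{-1}*A*C$. So we can choose $N-1-u$ rows of the form $c*f_\alpha$ whose values at $x_0$ are linearly independent. These values lie in $g(x_0)^\perp$. Complete them to a basis of $g(x_0)^\perp$ by $u$ constant vectors $v_1,\dots,v_u$. Let $B$ be the $(N-1)\times N$ matrix formed by the chosen rows and the $v_i$.

\paragraph{Step 4: the degree bound.} The cone
\[
Z'=\{x\in Z: v_1^{\mathsf T}g(x)=\dots=v_u^{\mathsf T}g(x)=0\}
\]
contains $x_0$. Its dimension at $x_0$ is at least $h-2u\ge k+1$. Choose an irreducible subvariety $X$ of its projectivization that has dimension $k$ and passes through $[x_0]$.

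By \eqref{eq:rows} and the definition of $Z'$, we have $Bg=0$ on $X$. The matrix $B(x_0)$ has rank $N-1$, and $g$ has no zero on $X$. Lemma~\ref{lem:bezout}, with $E=(r-t)R$ and $b=(s+t)R$, gives $r-t\le\mathrm{e}N(s+t)/k$. By \eqref{eq:pk} and \eqref{eq:t},
\[
r\le\frac Np+\frac{\mathrm{e}N^2}{pk}+\frac{\mathrm{e}Ns}{k}\le4\,\frac Nh+8\mathrm{e}\Big(\frac Nh\Big)^2+\frac{5\mathrm{e}}2\,s\,\frac Nh .
\]
Since $8\mathrm{e}<22$ and $5\mathrm{e}/2<7$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We glue copies of Molluzzo's identity \cite{NS}. For $r=k^2$ it reads
\[
G(x,z):=\sum_{\omega^k=1}(x^k+\omega z^k)^r-k\sum_{j=0}^k\binom{r}{jk}(x^{k-j}z^j)^r=0 .
\]
Consider $\sum_{i=1}^{h-1}(-1)^iG(x_i,x_{i+1})$, and call its $i$-th summand the $i$-th \emph{link}. For $1<i<h$, the two terms in $(x_i^k)^r$ cancel. Each link keeps $k$ binomials and $k-1$ mixed monomials, and the end terms $x_1^k$ and $x_h^k$ remain. We obtain a vanishing sum with $N=(h-1)(2k-1)+2\le2kh$ terms. Its constant coefficients can be absorbed into the forms. The binomials alone have height $h$.

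To see that the sum is minimal, take a vanishing subsum. Let $U_i$ be the set of roots $\omega$ that it uses in link $i$. The coefficients of $x_i^{k(r-l)}x_{i+1}^{kl}$ give $\sum_{\omega\in U_i}\omega^l=0$ for $1\le l<k$. By Fourier inversion, $U_i$ is empty or contains all $k$-th roots of unity. Accordingly, the subsum contains none or all of the mixed monomials of that link. The coefficients of the $x_i^{kr}$ then force all links and both end terms to be absent together or present together.

For the second assertion, let $\q$ consist of the $d=k(h-1)$ binomials. A subset that meets $l$ links has at most $kl$ elements. Its height is at least $l$, because binomials from distinct links are independent linear forms in $x_1^k,\dots,x_h^k$. So $\Delta(\q)\le k$. The identity expresses a signed sum of the $q_j^r$ through the $r$-th powers of $(k-1)(h-1)+2$ monomials, and this number is at most $d$ when $h\ge3$. \qed

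\section{Heights of hidden layers}\label{app:height}

\subsection{Proof of Corollary~\ref{cor:arch}}

In case (i), $\q^{(\ell)}$ is a composition of surjective linear maps and of maps $\rho_r$, which have finite fibers. Its zero set therefore has dimension at most $d_0-d_\ell$, and so $\kappa_\ell=d_\ell$.

In case (ii), induction on $i$ shows that the input of layer $2i-1$ is a map $\CC^m\to\CC^m$ that vanishes only at $0$. The same then holds for any $m$ entries of $\q^{(2i-1)}$, and for $\q^{(2i)}$ when $i<B$. So $\kappa_\ell=m$ in every hidden layer.

In both cases Corollary~\ref{cor:kruskal} applies. \qed

\subsection{Linear combinations rarely lose height}

\begin{lemma}\label{lem:drop}
Let $f$ be a vector of $n$ forms of degree $R$ and of height at least $H$. Let $0\le h<\min\{p,H\}$, and let $\mathcal B$ be the algebraic set of $p\times n$ matrices $W$ with $\hgt(Wf)\le h$. Then $\mathcal B$ has codimension at least $(p-h)(H-h)$. A uniformly random sign matrix lies in $\mathcal B$ with probability at most
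\[
2^pR^h\,2^{-(p-h)(H-h)} .
\]
\end{lemma}

\begin{proof}
Restrict $f$ to a fixed $\PP^{H-1}$ on which it has no zero, so that it defines a finite morphism. Identify a row $w$ of $W$ with the form $wf$. If $W\in\mathcal B$, the common zero set of its rows in $\PP^{H-1}$ has a component $V$ of codimension $h'\le h$.

Start from $V_0=\PP^{H-1}$. As long as $V_i\ne V$, take the first row that does not vanish on $V_i$. Let $V_{i+1}$ be a component of its zero set in $V_i$ that contains $V$. This process uses a set $I$ of $h'$ rows, in increasing order, and ends at $V$. By B\'ezout's theorem, once $I$ and the rows in $I$ are given, there are at most $R^{h'}$ possibilities for $V$.

The image $f(V)$ spans a vector space of dimension at least $H-h'$. So each of the other $p-h'$ rows lies in a linear subspace of codimension at least $H-h'$, which is determined by $V$.

Apply this to a generic point of a component of $\mathcal B$, over a field of definition of the data. The variety $V$ is defined over the algebraic closure of the field generated by the rows in $I$. Hence the entries of $W$ have transcendence degree at most $pn-(p-h)(H-h)$. This proves the first assertion.

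A subspace of codimension $c$ contains at most a fraction $2^{-c}$ of the sign vectors, because on it some $c$ coordinates are determined by the others. Conditioning on the rows in $I$, and taking a union bound over $I$ and $V$, proves the second assertion.
\end{proof}

Taking $p=H$ and $h=H-1$ shows, by induction on $\ell$, that generic weights have $\kappa_\ell\ge\min\{d_0,\dots,d_\ell\}$. The reverse inequality always holds, because a common zero of one layer is a common zero of all later layers.

\subsection{Proof of Theorem~\ref{thm:rare}}

Let $H_\ell=\hgt(\q^{(\ell)})$ and $H_0=d_0$. The inputs of layer $\ell$ have height $H_{\ell-1}$. Put $K_\ell=\sqrt{r_\ell}/10$, so that $K_\ell\ge8d_\ell/m\ge8$. If \eqref{eq:main} fails in layer $\ell$, then that layer has a set $S$ of neurons with
\begin{equation}\label{eq:bad}
|S|>K_\ell\max\{2,\hgt(\q^{(\ell)}_S)\}.
\end{equation}
Such a set has at least $17$ elements, and its height is less than $|S|/K_\ell\le m/8$.

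\paragraph{Part (i).} By Theorem~\ref{thm:main}, it is enough to bound the codimension of the set on which \eqref{eq:main} fails. Partition this set into finitely many constructible pieces, according to the heights of all sets of neurons. On each piece we choose the matrices in the order $W_1,W_2,\dots$. The codimensions given by Lemma~\ref{lem:drop} in different layers then add up.

Suppose first that $H_\ell\le m/2$ for some hidden layer. Let $m=h_0>h_1>\dots>h_j$ be the successive values of $\min\{m,H_\ell\}$ for $0\le\ell<L$, so that $h_j\le m/2$. The layer in which the value $h_i$ first appears contributes codimension at least
\[
(m-h_i)(h_{i-1}-h_i)\ge\tfrac12\big((m-h_i)^2-(m-h_{i-1})^2\big).
\]
The sum over $i=1,\dots,j$ is at least $m^2/8$.

Otherwise all $H_\ell>m/2$. Let $S$ satisfy \eqref{eq:bad}, and let $h$ be its height. Then $|S|-h>2(K_\ell-1)\ge7K_\ell/4$ and $H_{\ell-1}-h>3m/8$. The rows in $S$ contribute codimension at least $21K_\ell m/32\ge m\sqrt{r_\ell}/16$.

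\paragraph{Part (ii).} Put $R=R_L$, $\gamma=\lceil\log_2R\rceil+4$ and $h_\ell=\lfloor m/2\rfloor-\ell\gamma$. The hypothesis on $m$ gives
\[
h_{L-1}\ge m/4,\qquad 2Rd_{\max}\le2^{m/32},\qquad m\ge32 .
\]
Clearly $H_0\ge h_0$. Condition on the matrices before $W_\ell$, and suppose that $H_{\ell-1}\ge h_{\ell-1}$. We bound the probabilities of three events.

First, apply Lemma~\ref{lem:drop} with $p=d_\ell$, $H=h_{\ell-1}$ and $h=h_\ell\le p/2$. The event $H_\ell\le h_\ell$ has probability at most $2^pR^{p/2}2^{-p\gamma/2}\le2^{-p}\le2^{-m}$.

Second, let $S$ be a set of $p\ge17$ neurons. Apply the lemma with $H=h_{\ell-1}$ and $h=\lfloor p/K_\ell\rfloor$. Here $p-h\ge p/2$ and $H-h\ge m/8$. So $S$ satisfies \eqref{eq:bad} with probability at most $(2R\,2^{-m/16})^p$. The probability that some $S$ does so is at most
\[
\sum_{p\ge17}\big(2Rd_{\max}2^{-m/16}\big)^p\le\sum_{p\ge17}2^{-pm/32}\le2^{-m/2}.
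\]

Third, $W_\ell$ has two proportional rows with probability at most $d_{\max}^22^{-m}\le2^{-m/2}$.

With probability at least $1-3L\,2^{-m/2}$, none of these events occurs in any hidden layer. A sign matrix has no zero row or column. So in that case $\w$ is irreducible and satisfies \eqref{eq:main}, and Theorem~\ref{thm:main} applies. \qed

\section{Networks with biases and general activations}\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We begin with the truncation argument of \cite{UBDC}. In a normalized network, $\p^{(\ell)}$ has degree at most $R_\ell$, and its homogeneous part of degree $R_\ell$ is $\q^{(\ell)}$. Hence $\hPNN{\w'}=\hPNN{\w}$, and Theorem~\ref{thm:main} gives $\w'\sim\w$.

Rescaling a neuron of degree $r$ by $\lambda$ replaces its activation $\sigma(z)$ by $\lambda^r\sigma(z/\lambda)$. This keeps the network normalized, and it leaves monomial activations unchanged. So we may assume that $\w'=\w$.

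We show by descending induction that $\p'^{(\ell)}=\p^{(\ell)}$. This holds for $\ell=L$. Suppose that it holds for $\ell+1$. Write $r=r_\ell$ and $R=R_\ell$. Let $u_j$ be the columns of $W_{\ell+1}$, and let $p_j$, $p'_j$ and $q_j$ be the entries of $\p^{(\ell)}$, $\p'^{(\ell)}$ and $\q^{(\ell)}$. The activations have no term of degree $r-1$, so
\[
\deg\sum_ju_j\big(p_j^r-(p'_j)^r\big)\le(r-2)R .
\]
Suppose that the differences $p_j-p'_j$ are not all zero, and let $\delta$ be their largest degree. Then $0\le\delta<R$, because $p_j$ and $p'_j$ have the same leading form $q_j$. Let $a_j$ be the homogeneous part of $p_j-p'_j$ of degree $\delta$. The part of degree $(r-1)R+\delta$ of the sum above is
\[
r\sum_ju_j\,a_j\,q_j^{r-1},
\]
and it must vanish. Proposition~\ref{prop:layer}(iii), applied to each coordinate, gives $u_ja_j=0$ for all $j$. Since $u_j\ne0$, all $a_j$ are zero, which contradicts the choice of $\delta$.

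Finally, if the activations are monomials, then $b_1=\p^{(1)}(0)$ and $b_{\ell+1}=\p^{(\ell+1)}-W_{\ell+1}\rho_{r_\ell}(\p^{(\ell)})$. So the biases of the two networks agree.
\end{proof}

\end{document}
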